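# A Short Convergence Proof for the Inference of Context Free Languages with the Finite Kernel Property

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clark, Eyraud and Habrard gave an algorithm, with polynomial update time, that infers binary feature grammars from positive data and membership queries. Their main theorem states that it identifies in the limit every context free language having both the finite context property and the finite kernel property. We give a self-contained proof for the same algorithm, made of three short inductions. The proof never uses the finite context property, so the theorem holds for the strictly larger class of context free languages with the finite kernel property.

## 1 Introduction

A distributional learner builds a grammar from a set $K$ of substrings and a set $F$ of contexts, and enlarges these sets when it notices a mistake. Clark, Eyraud and Habrard [1] showed how to do this efficiently for a rich class of context free languages. Their analysis rests on two assumptions. The finite kernel property ensures that a large $K$ generates enough. The finite context property ensures that a large $F$ does not generate too much, by providing *fiducial* sets of contexts, which compare a string of $K$ correctly with every string in $\Sigma^*$.

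In this paper we observe that the second assumption does work that is not needed. The rules of the grammar are built from the strings of $K$ alone, and on a finite set $K$ a context can behave in only finitely many ways. One context of each kind is enough to prevent overgeneralisation, whatever the target language. With this observation we can drop fiducial sets, along with the monotonicity lemmas, the infinite feature sets and the case analysis of the original proof.

Sections 2 and 3 recall the definitions. Section 4 shows that enough contexts prevent overgeneralisation and that, under the finite kernel property, enough substrings prevent undergeneralisation. Section 5 shows that a wrong hypothesis is always noticed, and deduces the main result: from positive data and membership queries, the algorithm of [1] identifies in the limit every context free language with the finite kernel property. No result of [1] is assumed. Section 6 compares the proof with earlier work.

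## 2 Basic Definitions

Let $\Sigma$ be a finite alphabet and $\lambda$ the empty string. Throughout, $L\subseteq\Sigma^+$ is the target language. It is nonempty, as it must be to have a presentation by examples.

A *context* is a pair of strings $(l,r)$. We write $(l,r)\odot u=lur$ and extend this operation to sets. A context $f$ *accepts* $u$ if $f\odot u\in L$, and $C(u)$ is the set of contexts that accept $u$. For a set $F$ of contexts, put $F_L(u)=F\cap C(u)$. For a set $D$ of strings, put

$$Sub(D)=\{u\in\Sigma^+ : lur\in D\text{ for some } l,r\},$$
$$Con(D)=\{(l,r) : lur\in D\text{ for some } u\in\Sigma^+\}.$$

A context free grammar is in Chomsky normal form (CNF) if all its rules have the form $N\to PQ$ or $N\to a$, with $a\in\Sigma$. The two properties of [1] are as follows.

**Definition 1.** $L$ has the *finite kernel property* (FKP) if it has a CNF grammar in which each nonterminal $N$ comes with a finite set $K(N)$ of strings derived from $N$, such that whenever $N\overset{*}{\Rightarrow}w$, some $k\in K(N)$ satisfies $C(k)\subseteq C(w)$. We also require $a\in K(N)$ for each rule $N\to a$.

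**Definition 2.** $L$ has the *finite context property* (FCP) if for each string $u$ there is a finite set $F$ of contexts such that, for all $v\in\Sigma^*$, $F_L(u)\subseteq F_L(v)$ implies $C(u)\subseteq C(v)$.

Definition 2 is included only for comparison with [1].

## 3 Binary Feature Grammars

A *contextual binary feature grammar* $G$ has a finite set $F$ of contexts, called features, with $(\lambda,\lambda)\in F$. Its rules have the form $X\to a$ or $X\to YZ$, where $X,Y,Z\subseteq F$. It assigns to each string $w$ a set of features $f_G(w)$:

- $f_G(\lambda)=\emptyset$;
- for a letter $a$, $f_G(a)$ is the union of the heads $X$ of the rules $X\to a$;
- for $|w|>1$, $f_G(w)$ is the union of the heads of the rules $X\to YZ$ such that $Y\subseteq f_G(u)$ and $Z\subseteq f_G(v)$ for some split $w=uv$.

The language of $G$ is $L(G)=\{w:(\lambda,\lambda)\in f_G(w)\}$.

**Definition 3.** For a finite $K\subseteq\Sigma^+$, the grammar $G(K,F)$ has the rules

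$$F_L(a)\to a\quad(a\in K\cap\Sigma),\qquad\qquad F_L(xy)\to F_L(x)\,F_L(y)\quad(x,y,xy\in K).$$

This is the grammar written $G_0(K,L,F)$ in [1].

## 4 Inference

Call a pair $(K,F)$ *admissible* if, for some finite $E\subseteq L$, we have $K=Sub(E)$ and $F$ is a finite set containing $Con(E)$ and $(\lambda,\lambda)$. The algorithm will produce only such pairs. In all three lemmas, $G=G(K,F)$ for an admissible pair.

For $k\in K$, define

$$[k]=\{w : F_L(k)\subseteq f_G(w)\}.$$

These are the strings that the grammar allows to stand in for $k$. Admissibility gives $F_L(k)\neq\emptyset$, so every string in $[k]$ has a feature, and in particular is nonempty.

In this notation, a letter $a$ has $f_G(a)=F_L(a)$ if $a\in K$, and no features otherwise. For $|w|>1$,

$$f_G(w)=\bigcup\,\{F_L(xy)\ :\ x,y,xy\in K,\ w\in[x][y]\}.\tag{1}$$

Hence $a\in[a]$ for each letter $a\in K$, and $[x][y]\subseteq[xy]$ whenever $x,y,xy\in K$. It follows that

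$$l\,[k]\,r\subseteq L(G)\qquad\text{whenever } k\in K\text{ and } lkr\in K\cap L.\tag{2}$$

Indeed, $K$ is closed under nonempty substrings, so attaching the letters of $l$ and $r$ one at a time gives $l[k]r\subseteq[lkr]$. Every string in $[lkr]$ has the feature $(\lambda,\lambda)$, since $lkr\in L$.

### 4.1 Representative Feature Sets

Two contexts are *$K$-equivalent* if they accept the same elements of $K$. We say that $F$ is *representative* for $K$ if every context in $Con(L)$ is $K$-equivalent to a member of $F$. There are at most $2^{|K|}$ equivalence classes, so $Con(L)$ always has a finite subset that is representative for $K$. Any superset of a representative set is representative.

**Lemma 1.** *If $F$ is representative for $K$, then $L(G)\subseteq L$.*

*Proof.* We prove by induction on $|w|$ that if $(l,r)$ is $K$-equivalent to some $f\in f_G(w)$, then $lwr\in L$. The lemma is the case $(l,r)=f=(\lambda,\lambda)$.

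If $w$ is a letter, then $w\in K$ and $f$ accepts $w$, so $(l,r)$ does too. Otherwise, by (1), $w=uv$ with $u\in[x]$ and $v\in[y]$, where $xy\in K$ and $f$ accepts $xy$. Hence $lxyr\in L$.

The context $(l,yr)$ accepts $x$, so it is $K$-equivalent to a member of $F_L(x)\subseteq f_G(u)$. By induction, $luyr\in L$. Now $(lu,r)$ accepts $y$, so it is $K$-equivalent to a member of $F_L(y)\subseteq f_G(v)$. By induction, $luvr\in L$. □

### 4.2 Kernels

**Lemma 2.** *If $L$ has the FKP, there is a finite $K^*\subseteq Sub(L)$ such that $L\subseteq L(G)$ for every admissible pair with $K^*\subseteq K$.*

*Proof.* Take a grammar as in Definition 1, with start symbol $S$. Delete the nonterminals that occur in no derivation of a string of $L$; the others derive the same strings as before. Let $K^*$ be the union of the sets $K(N)$ and of the sets $K(P)K(Q)$ for the rules $N\to PQ$. Each of these strings is derived from a remaining nonterminal, so $K^*\subseteq Sub(L)$.

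We prove by induction on $|w|$ that if $N\overset{*}{\Rightarrow}w$, then $w\in[k]$ for some $k\in K(N)$. If $w$ is a letter, take $k=w$. Otherwise the derivation starts with a rule $N\to PQ$, and by induction $w\in[x][y]\subseteq[xy]$ for some $x\in K(P)$ and $y\in K(Q)$. Since $N\overset{*}{\Rightarrow}xy$, some $k\in K(N)$ has $C(k)\subseteq C(xy)$. Then $F_L(k)\subseteq F_L(xy)\subseteq f_G(w)$, so $w\in[k]$.

Thus every $w\in L$ lies in $[k]$ for some $k\in K(S)\subseteq K\cap L$, and $w\in L(G)$ by (2). □

## 5 Algorithm

The learner reads a sequence $w_1,w_2,\dots$ whose set of terms is $L$, and may ask an oracle whether any given string is in $L$. It outputs a grammar after each example. It *identifies $L$ in the limit* [3] if, on every such sequence, its output is eventually one fixed grammar whose language is $L$. Here is the algorithm of [1], with names given to its two tests.

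**Algorithm 1.** Start with $D=K=\emptyset$, $F=\{(\lambda,\lambda)\}$ and $G=G(K,F)$. For each example $w_i$:

1. Set $D\leftarrow D\cup\{w_i\}$ and $T\leftarrow Con(D)\odot Sub(D)$.
2. *(Overgeneralisation test.)* If $T$ meets $L(G)\setminus L$, set $F\leftarrow Con(D)$.
3. *(Undergeneralisation test.)* If $T$ meets $L\setminus L(G)$, set $K\leftarrow Sub(D)$ and $F\leftarrow Con(D)$.
4. Set $G\leftarrow G(K,F)$ and output $G$.

We say that a test *fires* when its condition holds. The sets $K$ and $F$ never shrink, and the pair $(K,F)$ is always admissible, with $E$ the value of $D$ when $K$ was last assigned.

**Theorem 1.** *Each round of Algorithm 1 takes time, and a number of membership queries, polynomial in the total length $s$ of the examples seen so far.*

*Proof.* The sets $Sub(D)$ and $Con(D)$ have at most $s^2$ elements each, so $T$ has at most $s^4$ strings, each of length at most $2s$. Querying them all determines $T\cap L$. It also determines the grammar, because $F\odot K\subseteq T$. The grammar has at most $s^2$ features and $s^3$ rules. Membership of a string in $L(G)$ is decided in polynomial time by computing $f_G$ on its substrings in order of length. □

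The tests only ever examine strings of

$$T_\infty=Con(L)\odot Sub(L).$$

Since $(\lambda,\lambda)\in Con(L)$, we have $L\subseteq Sub(L)\subseteq T_\infty$. The next lemma shows that examining these strings is enough, for any target language.

**Lemma 3.** *If $L(G)\cap T_\infty=L$, then $L(G)=L$.*

*Proof.* We prove by induction on $|w|$ that $f_G(w)\ne\emptyset$ implies $w\in Sub(L)$. This gives $L(G)\subseteq T_\infty$, and hence the lemma.

A letter with a feature belongs to $K\subseteq Sub(L)$. A longer string with a feature is, by (1), of the form $uv$ with $u\in[x]$, $v\in[y]$ and $xy\in K$. Both $u$ and $v$ have features, so $u,v\in Sub(L)$ by induction. Choose $l,r$ with $lxyr\in E\subseteq K\cap L$. As $u\in[x]$ and $uv\in[xy]$, (2) puts both $luyr$ and $luvr$ in $L(G)$.

Since $lxyr\in L$, we have $(l,yr)\in Con(L)$. So $luyr\in L(G)\cap T_\infty=L$. This in turn gives $(lu,r)\in Con(L)$, so $luvr\in L(G)\cap T_\infty=L$. Hence $uv\in Sub(L)$. □

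**Theorem 2.** *From positive data and membership queries, Algorithm 1 identifies in the limit every context free language with the FKP. In particular, it identifies every context free language with both the FCP and the FKP.*

*Proof.* The sets $Sub(D)$, $Con(D)$ and $T$ increase, with unions $Sub(L)$, $Con(L)$ and $T_\infty$ respectively.

Eventually $Sub(D)$ contains the set $K^*$ of Lemma 2. From then on the undergeneralisation test fires at most once, because after it fires we have $K^*\subseteq K$, and so $L\subseteq L(G)$, for ever. Thus $K$ is eventually constant.

Choose a finite $F^*\subseteq Con(L)$ that is representative for this final $K$. Eventually $K$ has its final value and $Con(D)$ contains $F^*$. From then on the overgeneralisation test fires at most once, because after it fires we have $F^*\subseteq F$, and so $L(G)\subseteq L$ by Lemma 1, for ever.

So from some round onwards neither test fires, and $G$ is constant. Every string of $T_\infty$ is tested against this $G$, so $L(G)\cap T_\infty=L\cap T_\infty=L$. By Lemma 3, $L(G)=L$. □

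## 6 Discussion

Dropping the FCP does enlarge the class. Adapting an example from Section 4.1 of [1], let

$$L=a^*b\ \cup\ \{a^nc^m : m\ge n\ge1\}.$$

This language is generated by the rules

$$A\to a,\quad Z\to c,\quad Y\to b\mid AY,\quad X\to AZ\mid AW\mid XZ,\quad W\to XZ,$$

together with a start symbol $S$ having all the right hand sides of $X$ and $Y$. Every string of $a^*b$ has the set of contexts $\{(a^i,\lambda):i\ge0\}$. For $n,m\ge1$, the set $C(a^nc^m)=\{(a^i,c^j):m+j\ge n+i\}$ depends only on $m-n$ and grows with it. So the FKP holds with $K(A)=\{a\}$, $K(Z)=\{c\}$, $K(Y)=\{b\}$, $K(X)=\{ac\}$, $K(W)=\{acc\}$ and $K(S)=\{b,ac\}$.

On the other hand, any finite $F$ has $F_L(b)\subseteq\{(a^i,\lambda):i<n\}$ for some $n\ge1$. Then $F_L(b)\subseteq F_L(ac^n)$, although $(a^n,\lambda)$ accepts $b$ and not $ac^n$. So the FCP fails.

As in [1], the polynomial bound concerns the cost of each update. We claim no bound on the number of examples needed for convergence.

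**The original proof.** The argument of [1] runs through its Lemmas 2 and 6–13. Our Lemma 2 is its Lemma 10, with the same kernel and essentially the same induction, but carried out directly for the finite $F$ at hand. The device of replacing $x$ by $u$ and then $y$ by $v$ is that of its Lemma 2.

Our Lemma 3 takes the place of its Lemma 11. The first case of the proof given there takes a string $w$ with a wrong feature $f$ and offers $f\odot w$ as an overgenerated string. This requires $f\odot w\in L(G)$, which is not established. We avoid the difficulty by using a context from $Con(E)$, for which (2) supplies the derivation.

The journal version [2] keeps both assumptions and the route through fiducial sets. As we recall it, it changes the overgeneralisation test into a search for failures of fiduciality, and leaves the adequacy of the original test as a conjecture. Lemma 3 proves that adequacy. We know of no other proofs of the theorem for this learner.

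**Other learners.** Distinguishing entries of an observation table by their finitely many patterns goes back to Angluin [4]. A finiteness argument of the same kind as in Section 4.1, with strings and contexts exchanged, is used by Clark [5] for distributional lattice grammars. Yoshinaka's primal learner [6] infers context free grammars under a kernel condition alone, removing each of finitely many wrong rules with one context. The order of argument in Theorem 2, in which one set stabilises and the other then removes the errors, is standard in that line of work; see Kanazawa's survey [7]. Yoshinaka [8] also covers the targets of [2] with a family of learners for conjunctive grammars.

We therefore claim no novelty for the fact that *some* algorithm can do without the FCP. Those results concern other learners and other hypotheses, and do not show that Algorithm 1 converges. To our knowledge, Lemma 1 for these grammars, the proof of Lemma 3, and the removal of the FCP from the theorem of [1] are new.

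Finally, if one only wants some learner with polynomial update time for the FKP class, Lemmas 1 and 2 suffice. Let step 2 fire instead when a context in $Con(D)$ is $K$-equivalent to no member of $F$, which the queries on $T$ decide. Both tests again fire finitely often. The final $F$ is then representative, so $L(G)\subseteq L$, and the silence of step 3 gives $L\subseteq L(G)$. Lemma 3 is needed only to keep the algorithm exactly as it was published.
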